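# Sharp Doubly Exponential Lower Bounds for Simplified CAD Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Jin and Xia introduced the projection operator Nproj for proving polynomial inequalities and computing global infima, and left open the complexity of the resulting algorithms. We give explicit symmetric quartics in $n$ variables on which their algorithm Proineq tests at least $2^{2^{n-c}}$ sample points, and their algorithms Findk and Findinf isolate at least $2^{2^{n-c}}$ candidate values. Here $c$ is an absolute constant, $n\ge c$, and the order of the $n$ variables is arbitrary. The bounds are optimal for quartics up to the value of $c$. The same lower bound holds for the later operators that take gcds over all projection orders. The method also gives a pair of spheres, and a single smooth cubic, for which every sign-invariant cylindrical algebraic decomposition in the given coordinates has at least $2^{2^{n-c}}$ open cells.

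## 1. Introduction

Han, Jin and Xia (2016) study three problems about a real polynomial in $\boldsymbol x=(x_1,\dots,x_n)$.

**Problem 1.** Decide whether $f(\boldsymbol x)\ge0$ everywhere.

**Problem 2.** Compute $\inf f(\mathbb R^n)$.

**Problem 3.** Determine the values of $k$ for which $f(\boldsymbol x,k)\ge0$ everywhere.

Critical point methods solve these problems in singly exponential time (Basu et al., 2006). Cylindrical algebraic decomposition (CAD; Collins, 1975) is a common alternative in practice. Han, Jin and Xia simplify the projection of Brown (2001) by treating discriminant factors of odd and even multiplicity separately. Their operator Nproj yields the algorithms Proineq, Findinf and Findk for the three problems. In their last section they conjecture that these algorithms are doubly exponential and say that they have no proof.

The projection was reduced further by Han, Dai and Xia (2014) and Han, Dai, Hong and Xia (2017). Their operators Hp and Np keep only the factors common to all elimination orders. The 2014 paper describes this method as still doubly exponential, but we know of no published lower bound for it.

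The classical lower bounds for CAD are $2^{2^{n/5+O(1)}}$ (Davenport and Heintz, 1988) and $2^{2^{n/3+O(1)}}$ (Brown and Davenport, 2007); see Davenport and England (2015). Brown and Davenport also give inputs that are doubly exponential in every order. These constructions encode alternating quantifiers with a growing number of polynomials. They do not settle the question above, because Nproj, Hp and Np avoid constructing a CAD for the input.

In this paper we prove the conjecture, with the optimal double exponent and in degree four. Put
$$s=x_1+\dots+x_n,\qquad q=x_1^2+\dots+x_n^2.$$
For an absolute constant $c$, all $n\ge c$, and every order of $x_1,\dots,x_n$, each quantity in the table is at least $2^{2^{n-c}}$.

| Input | Quantity |
|---|---|
| $F=(q-n^3)^2+(s^2-1)^2$ | sample points of Proineq; real roots of the univariate projections under Hp and Np |
| $G=(q+s^2-1)(q+3s^2-1)$ | candidate values of $k$ in Findinf$(G)$ and Findk$(G-k)$ |
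| $(q-n^3)^2-8s^2$ (two spheres) | open cells of any sign-invariant CAD |
| $q-s^3-n^3$ (a smooth cubic) | open cells of any sign-invariant CAD |

On the two spheres, Nproj produces only $O(n^2)$ polynomials of degree at most four. Thus its saving over Brown's operator can be doubly exponential, although in the worst case it affects only the constant $c$.

We do not compute $c$, and we make no claim about algorithms that first apply a linear change of coordinates.

Section 2 explains the idea on an example. Section 3 recalls the algorithms and reduces projection to an operation on plane sets, whose growth is estimated in Section 4. Section 5 treats Problem 1, and Section 6 treats Problems 2 and 3. Section 7 contains the spheres and the cubic.

## 2. Main idea

**Example 2.1.** Consider $F$, and let $R=n^3$. At each stage, write $s,q$ for the power sums of the variables that remain.

*Step 1.* The discriminant of $F$ has the two factors $q-R+(s\mp1)^2$, each of multiplicity two. Nproj passes their product to Brown's operator.

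*Step 2.* Their discriminants and their resultant are, up to constants,
$$q-R+\tfrac12(s\mp1)^2,\qquad q-R+1+s^2.$$

All these factors are parabolas in the $(s,q)$-plane. At every further step, each parabola becomes flatter, and each intersection point becomes the vertex of a new parabola. So $N$ parabolas may produce about $N^2$ new ones.

Two things must be proved. First, enough of the intersection points must be distinct. Second, they must stay in the region of the plane that is the image of real points $\boldsymbol x$.

For the first we use the Szemerédi–Trotter theorem. Cooper and Walters (2008) used a variant of it to prove doubly exponential growth of iterated point-line configurations, with a gap between the upper and lower exponents. For the second we show that the construction has period three on triples of points, up to translation. This lets us follow three small clusters of points indefinitely.

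## 3. Preliminaries

Projection polynomials are considered up to nonzero constant factors. Factorization is over $\mathbb Q$ unless stated otherwise.

Let $\bar g$ be the squarefree part of $g$. Brown's operator is
$$\mathrm{Bproj}(g,x)=\mathrm{Res}(\bar g,\partial\bar g/\partial x,x),$$
with $\mathrm{Bproj}(g,x)=g$ if $x$ does not occur in $g$. The *Brown chain* of $g_r(x_1,\dots,x_r)$ is given by $g_{m-1}=\mathrm{Bproj}(g_m,x_m)$.

**Definition 1** (Han, Jin and Xia, 2016). The set $\mathrm{Nproj}_1(g,x)$ consists of the irreducible polynomials having odd multiplicity in the leading coefficient or in the discriminant of $g$ with respect to $x$. The polynomial $\mathrm{Nproj}_2(g,x)$ is the product of the other irreducible factors of these two polynomials.

We use the following facts from that paper.

- On an irreducible input $f$, Proineq calls itself on each member of $\mathrm{Nproj}_1(f,x_n)$. It also computes the Brown chain of $g_{n-1}=\mathrm{Nproj}_2(f,x_n)$. It picks a point in each open interval cut out by the real roots of $g_1$, and lifts it to one or more sample points in $\mathbb R^n$. If $f\ge0$, it answers *true* after testing all these points.
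- The full Nproj projection maintains sets $L_1$ and $L_2$. For irreducible $f$ it starts with $L_1=\{f\}$ and $L_2=\emptyset$. Suppose that $g$ is the only member of $L_1$ with highest variable $x_m$, which is the case needed for our examples. Then $\mathrm{Nproj}_1(g,x_m)$ joins $L_1$, and the Brown chain of $\mathrm{Nproj}_2(g,x_m)$ joins $L_2$.
- Findinf$(f)$ and Findk$(f-k)$ apply this projection to $f-k$, with $k$ as the lowest variable. They isolate all real roots of the resulting polynomials in $k$ alone. We call these roots the *candidate values*.

Only one property of projection is needed for the lower bounds.

**Definition 2.** A *tower* is a sequence of sets $Z_m\subseteq\mathbb R^m$, $1\le m\le n$, with the following property for $m\ge2$. If $(y_j,\xi_j)$ and $(y_j,\xi_j')$ are distinct points of $Z_m$ for each $j$, and both sequences converge to $(y,\xi)$, then $y\in Z_{m-1}$.

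**Lemma 3.** *(a) The real zero sets of a Brown chain form a tower.*

*(b) Given a CAD, let $Z_m$ be the union of the non-open cells in the induced decomposition of $\mathbb R^m$. Then $(Z_m)$ is a tower, and the CAD has more than $|Z_1|$ open cells.*

*Proof.* (a) By Rolle's theorem and continuity, $\bar g_m$ and $\partial\bar g_m/\partial x_m$ both vanish at $(y,\xi)$. So their resultant vanishes at $y$. If $x_m$ does not occur in $g_m$, continuity alone suffices.

(b) Over an open cell of $\mathbb R^{m-1}$, the set $Z_m$ consists of finitely many disjoint continuous graphs. Hence $y$ cannot lie in an open cell. Finally, at least one open cell lies above each interval of $\mathbb R\setminus Z_1$. ∎

We now work in a plane with coordinates $(u,v)$. For $P=(a,b)$ and $i\ge1$, put
$$\Gamma_i(P)=\{v=b-(u-a)^2/i\},\qquad U(P)=\{v=b+(u-a)^2\}.$$
We call $\Gamma_1(P)$ a *unit parabola*. Note that
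$$X\in\Gamma_1(P)\iff P\in U(X)\iff P=X+(\xi,\xi^2)\ \text{ for some }\xi.$$

Suppose that the abscissae of $P$ and $Q$ differ by $d\ne0$, and let $\sigma$ be the slope of $PQ$. Then $\Gamma_1(P)$ and $\Gamma_1(Q)$ have exactly one common point,
$$P*Q=\frac{P+Q}2-\Big(\frac\sigma2,\ \frac{\sigma^2+d^2}4\Big).\tag{1}$$

**Definition 4.** A real number $\sigma$ is a *limit slope* of $S\subseteq\mathbb R^2$ at $X$ if it is a limit of slopes of segments $X_jX_j'$, where $X_j,X_j'\in S$ have different abscissae and both tend to $X$. (These are Bouligand's paratingent directions.) Put
$$DS=\{X-(\xi,\xi^2):\ 2\xi\text{ is a limit slope of }S\text{ at }X\},$$
$$V_t(S)=\{P:\ \Gamma_1(P)\subseteq D^tS\}.$$

The operation $D$ preserves inclusions.

**Lemma 5.** *(a) If $\Gamma_i(P)\subseteq S$, then $\Gamma_{i+1}(P)\subseteq DS$.*

*(b) Suppose that $S$ contains the graphs of two different analytic functions on an open interval, both passing through $X$. Then $\Gamma_1(X)\subseteq DS$. In particular, if $P,Q\in V_t(S)$ have different abscissae, then $P*Q\in V_{t+1}(S)$.*

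*(c) Let $M(u,v)=(\lambda u+a,\ \lambda^2v+2\gamma\lambda u+b)$ with $\lambda\neq0$. Then*
$$D^t(MS)=M(D^tS)-t(\gamma,\gamma^2),\qquad M\Gamma_1(P)=\Gamma_1\big(MP+(\gamma,\gamma^2)\big).$$

*Proof.* (a) The tangent of $\Gamma_i(P)$ at $P-i(\xi,\xi^2)$ has slope $2\xi$.

(b) Let $\sigma$ differ from both tangent slopes at $X$. A line of slope $\sigma$ passing close to $X$, but not through it, meets each graph close to $X$. The two points are distinct, because $X$ is an isolated common point of the graphs. So $\sigma$ is a limit slope at $X$. The limit slopes at $X$ form a closed set, which is therefore $\mathbb R$.

(c) The map $M$ changes a slope $2\xi$ into $2\zeta$, where $\zeta=\lambda\xi+\gamma$. Both formulas follow from
$$M\big(X-(\xi,\xi^2)\big)=MX+(\gamma,\gamma^2)-(\zeta,\zeta^2).\qquad∎$$

Let $\Phi_m=(s_m,q_m):\mathbb R^m\to\mathbb R^2$ be given by the first two power sums. Call a point *off-diagonal* if its coordinates are not all equal. The map $\Phi_m$ is a submersion at every such point. We say that $Z\subseteq\mathbb R^m$ *carries* $S$ if it contains all off-diagonal points of $\Phi_m^{-1}(S)$.

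**Lemma 6.** *Let $(Z_m)$ be a tower.*

*(a) If $m\ge3$ and $Z_m$ carries $S$, then $Z_{m-1}$ carries $DS$.*

*(b) If $Z_2$ carries $\Gamma_1(a,b)$ and $b>a^2/3$, then $Z_1$ contains both numbers*
$$\frac a3\pm\sqrt{\frac23\Big(b-\frac{a^2}3\Big)}.\tag{2}$$

*Proof.* (a) Let $y$ be off-diagonal with $\Phi_{m-1}(y)=X-(\xi,\xi^2)$, where $2\xi$ is a limit slope given by $X_j,X_j'\to X$. By (1), $X_j*X_j'\to\Phi_{m-1}(y)$. Since $\Phi_{m-1}$ is a submersion at $y$, for large $j$ there are off-diagonal points $y_j\to y$ with $\Phi_{m-1}(y_j)=X_j*X_j'$.

Then $X_j=\Phi_m(y_j,\xi_j)$ and $X_j'=\Phi_m(y_j,\xi_j')$ for some $\xi_j\neq\xi_j'$, both tending to $\xi$. These two points of $\mathbb R^m$ are off-diagonal, so they lie in $Z_m$. Hence $y\in Z_{m-1}$.

(b) The set $Z_2$ contains all but at most two points of the ellipse
$$\frac32\Big(x_1-\frac a3\Big)^2+2\Big(x_2-\frac{a-x_1}2\Big)^2=b-\frac{a^2}3 .$$
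Apply Definition 2 at its leftmost and rightmost points. ∎

We also need the following result.

**Theorem 7** (Szemerédi and Trotter, 1983). *There is a constant $C_0\ge1$ such that, for any $N$ distinct lines in $\mathbb R^2$ and any $\nu\ge2$, at most $C_0(N^2/\nu^3+N/\nu)$ points lie on $\nu$ or more of the lines.*

## 4. The growth of successive projections

Call $S$ *expanding* if some $V_j(S)$ contains two points with different abscissae. We show that this condition already forces doubly exponential growth. Distances in this section are in the maximum norm.

Fix a power of two $\varepsilon\le1/(128C_0)$. Call a finite set $A$ *scattered* if every parabola $U(X)$ contains at most $\varepsilon|A|$ of its points. The next lemma is a two-colour form of the theorem of Beck (1983), with the usual proof.

**Lemma 8.** *Let $A,B$ be scattered sets of $N$ points each, with no abscissa in common. Then $A*B=\{P*Q:P\in A,\ Q\in B\}$ has at least $\varepsilon^2N^2/2$ points. At most $2N$ of them lie on any $U(X)$.*

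*Proof.* The map $(u,v)\mapsto(u,v+u^2)$ turns the parabolas $\Gamma_1(P)$, $P\in A\cup B$, into $2N$ distinct lines. The number $\nu(X)$ of these parabolas through $X$ equals $|U(X)\cap(A\cup B)|\le2\varepsilon N$. At most $\nu(X)^2$ pairs $(P,Q)$ have $P*Q=X$.

By Theorem 7, the points with $\nu(X)\ge1/\varepsilon$ account for at most
$$\sum_{1/\varepsilon\le2^j\le2\varepsilon N}4^{j+1}C_0\Big(\frac{4N^2}{8^j}+\frac{2N}{2^j}\Big)\le64C_0\varepsilon N^2\le\frac{N^2}2$$
pairs. Each other point accounts for at most $\varepsilon^{-2}$ pairs, which gives the first assertion.

For the second, $A*B$ lies on $N$ unit parabolas, and each of them meets $U(X)$ at most twice. ∎

For a triple $\mathbf P=(P_1,P_2,P_3)$ with distinct abscissae, let $\kappa$ be the coefficient of $u^2$ in its interpolating polynomial of degree at most two. Let $\mathcal T\subset\mathbb R^6$ be the open set of such triples with $\kappa\ne\pm1$. Define
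$$T\mathbf P=(P_2*P_3,\ P_3*P_1,\ P_1*P_2).$$
A *translate* of a triple is obtained by adding one vector to all three points. The map $T$ is analytic and commutes with translations.

**Lemma 9.** *The map $T$ sends $\mathcal T$ into $\mathcal T$, and $T^3\mathbf P$ is a translate of $\mathbf P$.*

*Proof.* Write $P_i=(\mu+\alpha_i,\ e+\beta\alpha_i+\kappa\alpha_i^2)$ with $\sum\alpha_i=0$, and put $p=\sum\alpha_i^2$. For $\{i,j,l\}=\{1,2,3\}$, the slope of $P_jP_l$ is $\beta-\kappa\alpha_i$, and $(\alpha_j-\alpha_l)^2=2p-3\alpha_i^2$. Formula (1) gives
$$P_j*P_l=(\mu'+\alpha_i',\ e'+\beta\alpha_i'+\kappa'\alpha_i'^2),$$
where $\mu'=\mu-\beta/2$, $e'=e+(\kappa-1)p/2-\beta^2/4$, and
$$\alpha_i'=\frac{\kappa-1}2\,\alpha_i,\qquad\kappa'=\frac{\kappa+3}{1-\kappa}.$$
Thus the $\alpha_i'$ are distinct and $\kappa'\ne\pm1$.

Iterating gives $\kappa''=(\kappa-3)/(\kappa+1)$ and $\kappa'''=\kappa$. Over three steps, the $\alpha_i$ are multiplied by
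$$\frac{\kappa-1}2\cdot\frac{\kappa+1}{1-\kappa}\cdot\frac{-2}{\kappa+1}=1.$$
So only $\mu$ and $e$ change. ∎

Put $S_0=\Gamma_1(1,0)\cup\Gamma_1(-1,0)$ and $\mathbf O=((1,0),(2,0),(3,0))\in\mathcal T$.

**Lemma 10.** *For every $\rho>0$ and every integer $N\ge2/\varepsilon$, some $V_{t_0}(S_0)$ contains three scattered sets $A_1,A_2,A_3$ of $N$ points each, with $A_i$ within distance $\rho$ of $(i,0)$.*

*Proof.* We use Lemma 5(a) and (b). The set $D^{j-1}S_0$ contains $\Gamma_j(\pm1,0)$, and these two parabolas meet at $(0,-1/j)$. Hence $D^{2r-1}S_0$ contains $\Gamma_{2r-j}(0,-1/j)$ for $1\le j<2r$. For $j\ne r$, the parabolas numbered $j$ and $r$ meet at
$$\Big(\sqrt{(2r-j)/j},\ -2/j\Big),$$
so this point belongs to $V_{2r}(S_0)$.

Take $r$ large, and form $A_i$ from the $N$ integers $j\neq r$ nearest to $2r/(1+i^2)$. All these points lie on $\Gamma_r(0,-1/r)$, so any $U(X)$ contains at most two of them. ∎

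**Theorem 11.** *If $S$ is expanding, there is a constant $C$ with the following property. For every $t\ge C$, some unit parabola contains at least $2^{2^{t-C}}$ points of $V_t(S)\cap[-Ct,Ct]^2$.*

*Proof.* The union of two unit parabolas whose vertices have different abscissae is $MS_0$ for some $M$ as in Lemma 5(c). So it suffices to treat $S=S_0$.

*Constants.* Choose $\omega>0$ such that the closed ball $\mathcal B$ of radius $\omega$ about $\mathbf O$ lies in $\mathcal T$. Let $\psi(\mathbf P)$ be the least distance from one of $\mathbf P,T\mathbf P,T^2\mathbf P$ to a translate of $\mathbf O$. This function is locally Lipschitz on $\mathcal T$ and invariant under translations.

By Lemma 9, $\psi\circ T=\psi$, and $K=\{\psi\le\omega\}$ consists of the translates of members of the compact set $\mathcal B\cup T\mathcal B\cup T^2\mathcal B$. Hence there are $\eta\in(0,1]$ and an integer $\Lambda\ge1$ such that, whenever $\mathbf P\in K$ and $|\mathbf Q-\mathbf P|\le\eta$, we have $\mathbf Q\in\mathcal T$ and
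$$|T\mathbf Q-T\mathbf P|\le\Lambda|\mathbf Q-\mathbf P|,\qquad|\psi(\mathbf Q)-\psi(\mathbf P)|\le\Lambda|\mathbf Q-\mathbf P|,\qquad|T\mathbf P-\mathbf P|\le\Lambda.\tag{3}$$

Choose $\rho_0>0$ with $\Lambda\rho_0\le\eta$ and $2\Lambda^2\rho_0\le\omega$. Put
$$\rho_r=2^{-r}\rho_0,\qquad\theta=\frac{\varepsilon^2}{8\Lambda^2},\qquad N_0=\Big\lceil\frac2{\varepsilon\theta}\Big\rceil,\qquad N_{r+1}=\lceil\theta N_r^2\rceil.$$
Then $N_r$ increases, $\theta N_r\ge2^{2^r}$, and $2N_r\le\varepsilon N_{r+1}$.

*Induction.* We construct triples $\mathbf P^r$ and sets $A_1^r,A_2^r,A_3^r\subseteq V_{t_0+r}(S_0)$ such that:

1. $A_i^r$ is scattered, has $N_r$ points, and lies within $\rho_r$ of $P_i^r$;
2. $\psi(\mathbf P^r)\le2\Lambda^2(\rho_0-\rho_r)$, so that $\mathbf P^r\in K$;
3. $|\mathbf P^r-\mathbf O|\le2\Lambda r$.

Lemma 10 gives the case $r=0$, with $\mathbf P^0=\mathbf O$.

Assume the case $r$, and let $\{i,j,l\}=\{1,2,3\}$. Every triple in $A_1^r\times A_2^r\times A_3^r$ lies in $\mathcal T$, so Lemma 8 applies to $A_j^r$ and $A_l^r$. The set $A_j^r*A_l^r$ is contained in $V_{t_0+r+1}(S_0)$. By (3), it lies in the square of radius $\Lambda\rho_r$ about $(T\mathbf P^r)_i$.

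Cut this square into $4\Lambda^2$ squares of radius $\rho_{r+1}$. One of them contains at least $\theta N_r^2$ of the points. Let $P_i^{r+1}$ be its centre, and let $A_i^{r+1}$ consist of $N_{r+1}$ of those points. This set is scattered because $2N_r\le\varepsilon N_{r+1}$, which proves condition 1.

We have $T\mathbf P^r\in K$ and $|\mathbf P^{r+1}-T\mathbf P^r|\le\Lambda\rho_r\le\eta$. So (3) gives
$$\psi(\mathbf P^{r+1})\le\psi(\mathbf P^r)+\Lambda^2\rho_r,\qquad|\mathbf P^{r+1}-\mathbf P^r|\le2\Lambda.$$
These inequalities prove conditions 2 and 3.

*Conclusion.* The set $A_1^{r+1}$ lies on $N_r$ unit parabolas. One of them therefore contains at least $\theta N_r\ge2^{2^r}$ of its points. Their coordinates are $O(r+1)$ by conditions 1 and 3. ∎

**Proposition 12.** *If $S$ is expanding, there is a constant $c$ with the following property. Let $n\ge c$ and $R\ge n^3$. Then every tower in which $Z_n$ carries $S+(0,R)$ has $|Z_1|\ge2^{2^{n-c}}$.*

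*Proof.* By Lemma 6(a), $Z_2$ carries $D^{n-2}S+(0,R)$. By Theorem 11, it carries at least $2^{2^{n-2-C}}$ parabolas $\Gamma_1(a,b)$ with $|a|\le Cn$ and $b\ge n^3-Cn$. For large $n$, all of them satisfy $b>a^2/3$. The two numbers (2) lie in $Z_1$ and determine $(a,b)$. Hence $|Z_1|^2\ge2^{2^{n-2-C}}$. ∎

## 5. A lower bound for Problem 1

### 5.1. Notations

We recall the operators of Han, Dai and Xia (2014). For a set $Y$ of at least two variables,
$$\mathrm{Hp}(f,Y)=\gcd_{y\in Y}\ \mathrm{Bproj}\big(\mathrm{Hp}(f,Y\setminus\{y\}),\,y\big),$$
starting from $\mathrm{Hp}(f,\{y\})=\mathrm{Bproj}(f,y)$. The operator Np obeys the same recursion, starting from $\mathrm{Np}(f,\{y\})=\mathrm{Nproj}_2(f,y)$.

**Lemma 13.** *Let $f$ be symmetric, and let $(g_m)$ be the Brown chain of $g_{n-1}=\mathrm{Bproj}(f,x_n)$. Then $\mathrm{Hp}(f,Y)$ is $g_{n-|Y|}$, written in the variables outside $Y$. The same holds for Np with $g_{n-1}=\mathrm{Nproj}_2(f,x_n)$.*

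*Proof.* Both Bproj and $\mathrm{Nproj}_2$ commute with renaming variables. So each $g_m$ is symmetric up to a constant factor. By induction on $|Y|$, every argument of the gcd is $g_{n-|Y|}$ in the variables outside $Y$. ∎

### 5.2. The lower bound for Proineq

**Lemma 14.** *For $n\ge4$ and $R=n^3$, the polynomial $F=(q-R)^2+(s^2-1)^2$ is irreducible. Moreover, $\mathrm{Nproj}_2(F,x_n)$ is divisible by $E_+E_-$, where*
$$E_\pm=q_{n-1}-R+(s_{n-1}\mp1)^2.$$

*Proof.* Put $A=q-R$ and $B=s^2-1$, so that $F=(A+iB)(A-iB)$. The quadratic parts of the two factors have rank $n$, so both factors are irreducible over $\mathbb C$. Neither is proportional to a real polynomial. Hence $F$ is irreducible.

Put $w=q_{n-1}-R$. With respect to $x_n$,
$$\mathrm{disc}(A\pm iB)=-4\big(w+1\pm i(w+s_{n-1}^2-1)\big),$$
$$\mathrm{Res}(A+iB,A-iB)=-4\,\mathrm{Res}(A,B)=-4E_+E_-.$$
Therefore
$$\mathrm{disc}(F,x_n)=256\,J\,(E_+E_-)^2,\qquad J=(w+1)^2+(w+s_{n-1}^2-1)^2.$$

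The polynomials $E_\pm$ are irreducible, are not proportional, and have real zeros. At a real zero of $J$ we have $w=-1$ and $s_{n-1}^2=2$, so $E_\pm\ne0$ there. Thus neither divides $J$, and each has multiplicity exactly two. Finally, the leading coefficient of $F$ in $x_n$ is constant. ∎

**Theorem 15.** *There is an absolute constant $c$ such that, for $n\ge c$ and every variable order, each of the following numbers is at least $2^{2^{n-c}}$:*

1. *the number of sample points tested by Proineq on $F$;*
2. *the number of open cells in any CAD of $\mathbb R^{n-1}$ on whose cells $\mathrm{Nproj}_2(F,x_n)$ is sign-invariant;*
3. *the number of distinct real roots of $\mathrm{Hp}(F,\{x_2,\dots,x_n\})$, and that of $\mathrm{Np}(F,\{x_2,\dots,x_n\})$.*

*Proof.* Since $F$ is symmetric, all orders are equivalent. The zero set of $E_+E_-$ is $\Phi_{n-1}^{-1}(S_0+(0,R))$, and $S_0$ is expanding. By Lemmas 3 and 14, Proposition 12 applies, with $n-1$ in place of $n$, to each of these towers:

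- the zero sets of the Brown chain of $\mathrm{Nproj}_2(F,x_n)$;
- the zero sets of the Brown chain of $\mathrm{Bproj}(F,x_n)$;
- the tower of any CAD as in assertion 2.

For the last tower, note that a nonzero sign-invariant polynomial has no zero in an open cell.

Since $F\ge0$, Proineq tests all its sample points, which gives assertion 1. Assertion 2 follows from Lemma 3(b), and assertion 3 from Lemma 13. ∎

Assertion 2 shows that replacing Brown's operator inside Proineq by any other method for sign-invariant CAD would not help.

**Remark 16 (optimality).** If $g$ has total degree $e$, then $\mathrm{Res}(g,\partial g/\partial x,x)$ has total degree at most $e(e-1)$. The product of the polynomials that Nproj derives from $g$ divides this resultant. So the sum of the degrees of the polynomials still to be processed is at most squared by each elimination.

For an irreducible input of degree $d\ge2$, this sum is at most $d^{2^t}$ after $t$ steps. Each call of Proineq therefore uses at most $\prod_{t<n}(1+d^{2^t})\le d^{2^n}$ sample points, and there are at most $nd^{2^n}$ calls. Likewise there are at most $d^{2^n}$ candidate values, and the same degree bounds hold for Hp and Np. For $d=4$, all these bounds are $2^{2^{n+O(1)}}$.

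## 6. Lower bounds for Problems 2 and 3

We now take
$$G=(q+s^2-1)(q+3s^2-1)=(q-1+2s^2)^2-s^4,$$
with $n\ge4$. Here the even factors appear only at the second elimination.

### 6.1. The first two projections

Put
$$W=b+(z-a)^2+2z^2,\qquad\varphi=W^2-z^4,\qquad\Delta(a,b,k)=\mathrm{disc}(\varphi-k,z).$$
Substituting $a=s_{n-1}$, $b=q_{n-1}-1$ and $z=x_n+a$ turns $\varphi$ into $G$. Hence
$$g:=\mathrm{disc}(G-k,x_n)=\Delta(s_{n-1},q_{n-1}-1,k).$$

The leading coefficient of $\varphi$ in $z$ is $8$. So $\Delta$ is a nonzero constant times $(k-c_1)(k-c_2)(k-c_3)$, where the $c_i$ are the critical values of $\varphi$. Moreover,
$$\Delta(\lambda a,\lambda^2b,\lambda^4k)=\lambda^{12}\Delta(a,b,k).\tag{4}$$

**Lemma 17.** *The polynomial $g$ is irreducible. It has degree $12$ in $x_{n-1}$, with constant leading coefficient.*

*Proof.* Since $g$ has constant leading coefficient in $k$, it suffices for irreducibility to find one irreducible specialization. At $(x_1,\dots,x_{n-1})=(1,0,\dots,0)$ we have $(a,b)=(1,0)$ and
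$$\varphi'=4(8z^3-9z^2+5z-1).$$
This cubic has no rational root, so it is irreducible. If a critical value $k_0$ were rational, $\varphi'$ would divide $\varphi-k_0$. That quartic would then have three distinct double roots, which is impossible. Thus the cubic $\Delta(1,0,k)$ is irreducible.

By (4), the top coefficient of $g$ in $x_{n-1}$ is $\Delta(1,1,0)$, in degree $12$. It is the discriminant of $(2z^2-2z+2)(4z^2-2z+2)$, which is nonzero. ∎

Consequently Nproj puts $g$ into $L_1$, and puts the Brown chain of $h=\mathrm{Nproj}_2(g,x_{n-1})$ into $L_2$. Define
$$S_1=\Gamma_1(2,-1)\cup\Gamma_1(-2,-1),\qquad M_\lambda(u,v)=(\lambda u,\ 1+\lambda^2v).$$

The next lemma uses the familiar fact that nodes contribute squared factors to an iterated discriminant; compare Busé and Mourrain (2009). Since $G$ is not generic, we check this directly.

**Lemma 18.** *For every $\lambda>0$, the zero set of $h(\,\cdot\,,\lambda^4)$ in $\mathbb R^{n-2}$ carries $M_\lambda S_1$.*

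*Proof.* Let $X=(\pm2,-1)$. At $(a,b)=X$ we have
$$W=3z^2\mp4z+3,\qquad\varphi-1=2(2z^2\mp3z+2)^2.$$
The critical points of $\varphi$ are $\pm3/4$ and the two roots $z_1,z_2$ of $2z^2\mp3z+2$. They are distinct, so the $c_i$ are holomorphic functions of $(a,b)$ near $X$, with $c_1(X)=c_2(X)=1\ne c_3(X)$. For $i=1,2$,
$$\frac{\partial c_i}{\partial b}(X)=2W(z_i)=\pm z_i\ne0.$$
Thus, near $X$, the complex curve $\mathcal C=\{\Delta(a,b,1)=0\}$ is the union of the two smooth branches $c_1=1$ and $c_2=1$.

By Lemma 17, $\Delta$ is squarefree. So $\Delta(\cdot,\cdot,k)$ is squarefree for generic $k$, and by (4) also for $k=1$.

In the coordinates $(u,v-u^2)$, the parabolas $U(P)$ with $P\in\Gamma_1(X)$ are the nonvertical real lines through $X$. By Bertini's theorem, all but finitely many of their complexifications meet $\mathcal C\setminus\{X\}$ only at smooth points, and transversally. All but finitely many are also transversal to both branches at $X$. Fix $P_0\in\Gamma_1(X)$ with these properties.

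Consider the polynomial $\xi\mapsto\Delta(P+(\xi,\xi^2),k)$, and let $\Delta_2(P,k)$ be its discriminant. At $(P,k)=(P_0,1)$ this polynomial has ten simple roots and one double root, the latter corresponding to $X$. By the implicit function theorem, all twelve roots extend holomorphically to nearby $(P,k)$. For the double root, apply that theorem separately to the two equations $c_i(P+(\xi,\xi^2))=k$.

Hence $\Delta_2$ vanishes at $(P_0,1)$ and is the square of a holomorphic function near that point. By (4), the same holds at $(\lambda a_0,\lambda^2b_0,\lambda^4)$, where $P_0=(a_0,b_0)$.

Now
$$\mathrm{disc}(g,x_{n-1})=\Delta_2(s_{n-2},q_{n-2}-1,k),$$
and this polynomial is nonzero because $g$ is irreducible. If $\Phi_{n-2}(y)=M_\lambda P_0$, it vanishes at $(y,\lambda^4)$ and is a holomorphic square near that point. The ring of holomorphic germs has unique factorization, and squarefree polynomials remain squarefree in it. So every irreducible factor that vanishes at $(y,\lambda^4)$ has even multiplicity. As the leading coefficient of $g$ is constant, it follows that $h(y,\lambda^4)=0$.

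The finitely many excluded points $P_0$ are covered by continuity, because $\Phi_{n-2}$ is a submersion off the diagonal. ∎

### 6.2. The number of candidate values

**Theorem 19.** *There is an absolute constant $c$ such that, for $n\ge c$ and every order of $x_1,\dots,x_n$, both Findinf$(G)$ and Findk$(G-k)$ have at least $2^{2^{n-c}}$ distinct candidate values in $(0,1]$.*

*Proof.* By symmetry, all orders are equivalent. Let $h=h_{n-2},\dots,h_1(x_1,k),h_0(k)$ be the Brown chain of $h$. Its zero sets form a tower with $k$ as the first coordinate. Their slices at $k=\lambda^4$ form a tower $Z^\lambda_1,\dots,Z^\lambda_{n-2}$. By Lemmas 18, 6(a) and 5(c), $Z_2^\lambda$ carries $M_\lambda(D^{n-4}S_1)$.

Let $(a,b)\in V_{n-4}(S_1)$. The set $S_1$ lies in the half-plane $v\le-1$, and $D$ preserves this property. Hence $w=a^2/3-b\ge1$. By Lemma 6(b), whenever $0<\lambda^2<1/w$, the polynomial $h_1$ vanishes at both points
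$$k=\lambda^4,\qquad x_1=\frac{\lambda a}3\pm\sqrt{\frac23(1-\lambda^2w)}.$$
These points merge as $\lambda^2\to1/w$. The tower property gives $h_0(w^{-2})=0$.

The set $S_1$ is expanding, so Theorem 11 supplies at least $2^{2^{n-4-C}}$ such points $(a,b)$ on one unit parabola. Along that parabola, $w$ is a quadratic function of $a$ with leading coefficient $4/3$. It therefore takes each value at most twice, and the theorem follows. ∎

**Remark 20.** The gradient of $G$ vanishes only on the diagonal or on $\{s=0,\ q=1\}$. It follows that $G$ has just three critical values: $1$, $0$, and its minimum $-n^2/((n+1)(3n+1))$. The candidate values of Theorem 19 play no part in the answer.

## 7. Examples

The last two examples bound the size of every sign-invariant CAD, however it is computed. Both are symmetric, so the bounds hold in every variable order. Let $R=n^3$, and let $n$ be large.

**Example 7.1 (two spheres).** The zero set of $H=(q-R)^2-8s^2$ is the union of the two spheres
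$$\sum_i(x_i\pm\sqrt2)^2=R+2n.$$
It carries $S+(0,R)$, where $S$ is the pair of lines $v=\pm2\sqrt2\,u$.

By Lemma 5, $DS$ contains $\Gamma_1(0,0)$. It also contains the lines $v=\pm2\sqrt2\,u+2$. Hence $D^2S$ contains $\Gamma_2(0,0)$ and $\Gamma_1(0,2)$. These parabolas meet at $(\pm2,-2)$, so both points belong to $V_3(S)$, and $S$ is expanding.

By Proposition 12 and Lemma 3, *every CAD that is sign-invariant for $H$ has at least $2^{2^{n-c}}$ open cells, and the Brown chain of $H$ ends in a polynomial with at least that many real roots.*

On this input Nproj is very efficient. Put $R_m=R+2(n-m)$ and $H_m=(q_m-R_m)^2-8s_m^2$. For $m\ge2$, this is a product of two conjugate, absolutely irreducible quadrics over $\mathbb Q(\sqrt2)$, so it is irreducible over $\mathbb Q$. Computing their discriminants and their resultant gives, up to a constant,
$$\mathrm{disc}(H_m,x_m)=H_{m-1}\,\big(q_{m-1}+s_{m-1}^2-R_m\big)^2.$$
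Brown's operator sends a quadratic polynomial to one of degree at most two. Therefore *the Nproj projection of $H$ consists of $O(n^2)$ polynomials of degree at most four.*

**Example 7.2 (one cubic).** The critical values of $q-s^3$ are $0$ and $4/(27n^3)$, so the hypersurface $q-s^3=R$ is smooth. It carries $C_0'+(0,R)$, where $C'_t$ denotes the curve
$$u=z-\tfrac32tz^2,\qquad v=z^3-\tfrac94tz^4\qquad(z\in\mathbb R).$$
Along $C'_t$ we have
$$\frac{d}{dz}(v-\sigma u)=(3z^2-\sigma)(1-3tz).\tag{5}$$

For $t\ge1$, let $Y_t$ be the point of $C'_t$ with parameter $z_0=1/(3t)$. Taking $\sigma=3z_0^2$ in (5) shows that the parametrization is injective near $z_0$. For any other $\sigma$, the function $v-\sigma u$ has a strict local extremum at $z_0$, so $\sigma$ is a limit slope at $Y_t$. Since the limit slopes form a closed set, $\Gamma_1(Y_t)\subseteq DC'_t$. At all other parameters the tangent slope is $3z^2$. Hence $C'_{t+1}\subseteq DC'_t$ for all $t\ge0$.

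Thus $D^2C'_0$ contains $C'_2$ and $\Gamma_1(Y_1)$, where $Y_1=(1/6,1/108)$. Both curves pass through $(0,-1/54)$, the first at $z=1/3$, and both are analytic graphs there. They are different, because substituting $C'_2$ into the equation of $\Gamma_1(Y_1)$ gives a polynomial of degree four in $z$.

So $V_3(C'_0)$ contains $(0,-1/54)$. It also contains $Y_2$, whose abscissa is $1/12$. Therefore $C'_0$ is expanding, and *every CAD that is sign-invariant for $q-s^3-n^3$ has at least $2^{2^{n-c}}$ open cells.*

The Brown chain of a single quadratic polynomial stays in degree at most two, so lifting over its open cells gives at most $3^n$ sample points. For a single polynomial, doubly exponential growth of that number therefore begins exactly at degree three.
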